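# What Rejected Records Are Worth: Minimax Evaluation of Predictions Under Covariate Shift and Selective Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction model must often be evaluated for a new population using source data in which only selected units have labels. The other source units, the *rejected records*, carry no outcome, and the nonparametric efficient influence function of the target risk is zero on them. We show that they nevertheless determine the best attainable accuracy. Suppose that shift and selection follow logistic models in $m\le n^{1-\epsilon}$ continuous covariates, that the conditional loss is unrestricted, and that of order $n_0$ rejected records are kept from a sample of size $n$. Up to constant factors, the minimax error is
$$
\frac1{\sqrt n}+\sup_{j=2,3,\dots}\min\Big\{\Big(\frac mn\Big)^{(j+2)/4},\ \frac1{\sqrt n}\Big(\frac m{n_0}\Big)^{j/2}\Big\}.
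$$
Root-$n$ evaluation is therefore possible exactly when $m=O(\max\{\sqrt n,n_0\})$. The first $\sqrt n$ rejected records do not improve the rate, one record per covariate gives the same rate as all of them, and in between the error falls along a staircase.

## 1 Introduction

A hospital that adopts a risk score developed elsewhere needs to know how accurate it will be on local patients. The available data are distorted twice. The developing hospital serves a different population (*covariate shift*), and it recorded outcomes only for the patients its clinicians chose to test (*selective labels*).

Ulichney and Coston (2026) formulate this joint problem and give a double machine learning (DML) estimator of the target risk. They stress that the untested source units are informative about the selection process, and they implement their estimator with two logistic regressions, one for each distortion. Their efficiency theory, however, gives these units no role. The influence function vanishes on them, and it involves the two mechanisms only through the density ratio between target units and *labeled* units. To first order, the joint problem is a single covariate shift and the rejected records can be deleted.

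This leaves a basic question open. Is anything lost by collapsing the two distortions into one, and if so, how many rejected records must be kept? The question is practical, since data on people who were never tested, hired or approved are often discarded or costly to retrieve.

We answer it in the two-logistic model, for black-box predictors. Our first contribution is a lower bound. Without rejected records, no estimator has worst-case error of smaller order than $m/n$, so root-$n$ evaluation ends at $m\asymp\sqrt n$.

Second, we give an estimator that attains the root-$n$ rate for any $m\le n^{1-\epsilon}$ with only of order $m$ rejected records. It uses those records only through a bounded number of covariate averages.

Third, we find the minimax rate for every number of retained records, with no logarithmic gap. This includes the range in which there are fewer such records than covariates. There they improve the rate by a power of $n$, although they are too few to estimate the selection model.

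### 1.1 Background and Related Work

**Selective labels and reject inference:** Whether rejected applicants can improve a credit model is an old question (Hand and Henley, 1993; Crook and Banasik, 2004), revisited in the selective labels literature (Lakkaraju et al., 2017; Coston et al., 2021). Kato et al. (2020), Boeken et al. (2024) and Ulichney and Coston (2026) combine selection with a change of population. To our knowledge, the minimax rate has not been determined as a function of the number of rejected records.

**Weighting with many covariates:** For a logistic propensity score and unrestricted outcomes, Su et al. (2023) show that inverse weighting needs $n\gtrsim m^2$, and that a bias correction works for $n\gtrsim m^{3/2}$, up to logarithms. Lin et al. (2024) extend this to the jackknife. Their quadratic barrier belongs to one estimator. The barrier we find without rejected records applies to all estimators.

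**Beyond product rates:** Wang and Shah (2020), Bradic et al. (2019), Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain rates that improve on the product of nuisance errors. Our upper bound without rejected records follows the principle in this work that the stochastic error of one nuisance need only enter squared. The lower bounds in this literature use sparse or specially constructed classes. Ours comes from composing two ordinary logistic models.

**Higher-order bias correction:** Our estimator uses a Taylor expansion with independent data in each argument, as in Koltchinskii and Li (2026); see also Robins et al. (2008) and Chang and Kuchibhotla (2026). The general bounds for such Taylor estimators require an effective dimension below the sample size. We apply the expansion to a sample that may be much smaller than the dimension. The bound on the fitted weights then diverges in $L_2$, while the risk estimate converges at the optimal rate.

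**Other ingredients:** The moment comparison and subspace reduction in our pilot adapt ideas of Wu and Yang (2020) and Doss et al. (2023) for Gaussian mixtures. Our outcome fit is multiaccurate (Hébert-Johnson et al., 2018; Kim et al., 2022) and is built by defensive forecasting (Vovk et al., 2005). Chaining robust means follows Bartl and Mendelson (2025). The lower bound uses a hidden direction with vanishing Hermite coefficients, as in Diakonikolas et al. (2017).

**Notation:** For functions of $x$, $\|\cdot\|$ is the $L_2(P)$ norm. For vectors and matrices it is the Euclidean and operator norm. We write $\sigma(t)=1/(1+e^{-t})$ and
$$\delta=\sqrt{m/n}.$$
Constants $c,C$ depend only on the fixed quantities $B,\epsilon,j,J$ introduced below. Statements involving $O_p$ hold as $n\to\infty$, uniformly over the model, $m$ and $q$.

## 2 Problem Setting

A unit has covariates $X\in\mathbb R^m$, an outcome $Y$, a source indicator $R$ and a labeling indicator $D$. It is of one of three types:
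$$A=RD\ \text{(labeled)},\qquad N=R(1-D)\ \text{(rejected)},\qquad T=1-R\ \text{(target)}.$$
An independent coin $K\sim\mathrm{Bernoulli}(q)$, with $q$ known, decides whether a rejected record is kept. For each of $n$ i.i.d. units we observe a record $Z$ containing its type, its covariates unless $N=1$ and $K=0$, and its outcome if $A=1$.

Put $n_0=nq$. The case $q=1$ is the setting of Ulichney and Coston. The case $q=0$ covers every method that uses only labeled and target units.

For a fixed predictor $f$ and a loss $L=\ell(f(X),Y)\in[0,1]$, the estimand is the target risk $\psi=E[L\mid R=0]$.

## 3 Minimax Estimation of the Target Risk

Let $V=(1,X^\top)^\top$, and fix $B\ge10$ and $\epsilon\in(0,1)$. Throughout, $4\le m\le n^{1-\epsilon}$.

**Assumption 1 (Selection on observables and covariate shift).** $Y\perp D\mid X,R=1$, and $Y\perp R\mid X$.

**Assumption 2 (Logistic mechanisms).** $P(D=1\mid X,R=1)=\sigma(\alpha^{*\top}V)$ and $P(R=0\mid X)=\sigma(\gamma^{*\top}V)$, where $\|\alpha^*\|,\|\gamma^*\|\le B$.

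**Assumption 3 (Covariates).** $E\exp\{(v^\top X)^2/B^2\}\le2$ for all unit vectors $v$. The projection of $X$ on every four-dimensional subspace has a density bounded by $B$.

Let $\mathcal P$ be the set of laws satisfying these assumptions. The covariate law is unknown, and there is no sparsity assumption. The conditional loss $\mu(X)=E[L\mid X]$ is unrestricted, as is appropriate when $f$ is a black box.

For $\theta=(\alpha,\gamma)$ define
$$r_\theta(X)=e^{\gamma^\top V}+e^{(\gamma-\alpha)^\top V},\qquad r=r_{\theta^*}.$$
Then $r=P(T=1\mid X)/P(A=1\mid X)$, so for every integrable $h$,
$$E[A\,r(X)h(X)]=E[T\,h(X)].\tag{1}$$
With $\rho=P(R=0)$, the influence function of Ulichney and Coston is $\varphi_\mu/\rho$, where
$$\varphi_\mu=A\,r(X)\{L-\mu(X)\}+T\{\mu(X)-\psi\}.$$

Let $\mathfrak R$ be the infimum of all $t$ for which some estimator satisfies $\sup_{P\in\mathcal P}P(|\hat\psi-\psi|>t)\le1/4$. With $m/0=\infty$, define
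$$\Delta=\frac1{\sqrt n}+\sup_{j=2,3,\dots}\min\Big\{\Big(\frac mn\Big)^{(j+2)/4},\ \frac1{\sqrt n}\Big(\frac m{n_0}\Big)^{j/2}\Big\}.$$

**Theorem 1 (Minimax rate).** *There are constants $c,C,n_1$, depending only on $B$ and $\epsilon$, such that the following holds for all $n\ge n_1$, $4\le m\le n^{1-\epsilon}$ and $q\in[0,1]$.*

1. *For every predictor and every loss with values in $[0,1]$, $\mathfrak R\le C\Delta$.*
2. *For binary outcomes and every binary classifier under the 0–1 loss, $\mathfrak R\ge c\Delta$.*

*Moreover, $\Delta=O(n^{-1/2})$ if and only if $m=O(\max\{\sqrt n,n_0\})$.*

The $j$th term of $\Delta$ is flat until $n_0$ reaches $\sqrt n\,m^{1/2-1/j}$, and then it decreases. For $m=n^{2/3}$ this gives five regimes:

| Retained records $n_0$ | Minimax error |
|---|---|
| up to $n^{1/2}$ | $n^{-1/3}$ |
| $n^{1/2}$ to $n^{7/12}$ | $n^{1/6}/n_0$ |
| $n^{7/12}$ to $n^{11/18}$ | $n^{-5/12}$ |
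| $n^{11/18}$ to $n^{2/3}$ | $n^{1/2}/n_0^{3/2}$ |
| at least $n^{2/3}$ | $n^{-1/2}$ |

The number of steps grows without bound as $\log m/\log n\to1$. Theorem 1 is proved in Appendix A.5 from the results of the next two subsections.

### 3.1 Lower Bounds for Target Risk Estimation

The hard instances are those in which the shift cancels the selection to first order. For a unit vector $u$, a slope $a>0$ and a weight $p\in(0,1/3]$, let the covariates of the three types have laws
$$
\begin{aligned}
&\text{labeled: }\mathcal N(0,I),\qquad\text{rejected: }\mathcal N(-au,I),\\
&\text{target: }p\,\mathcal N((1-p)au,I)+(1-p)\,\mathcal N(-pau,I).
\end{aligned}\tag{2}
$$
Let the types occur in proportions $1:\omega:1$, where $\omega=\frac{1-p}pe^{(1-p)a^2}$. Dividing the densities shows that both mechanisms are logistic. With $s=u^\top X$,
$$e^{-\alpha^{*\top}V}=\omega e^{-as-a^2/2},\qquad e^{\gamma^{*\top}V}=p\,e^{(1-p)as-(1-p)^2a^2/2}.\tag{3}$$

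**Proposition 1 (A hidden direction).** *Fix an integer $j\ge2$. There are constants $a_j,c_j\in(0,1]$ and a smooth function $\phi_j$, supported in $[-1,1]$ and bounded by one, with the following property.*

*Let $a\le a_j$ and $pa^2\le\delta/4$. Draw $u$ uniformly from $\{\pm m^{-1/2}\}^m$. Observe at most $n$ labeled, $n$ target and $n_0$ rejected units from (2), with binary losses. For some $b\in(0,1/4]$, the laws of the data under*
$$H_0:\ \mu(x)=\tfrac12,\qquad H_1:\ \mu(x)=\tfrac12\{1+b\phi_j(u^\top x)\}$$
*are within $1/4$ in total variation. The two target risks do not depend on $u$, and they differ by at least*
$$c_j\,p\min\{a^j\delta,\ n^{-1/2}(m/n_0)^{j/2}\}.$$

To interpret this, take $p=1/3$. The labeled and target covariates have the same mean, and their variances along $u$ differ by order $a^2$. These two samples cannot locate $u$ when $a^2$ is a small multiple of $\delta$. The loss can also vary by order $\delta$ along $u$ without detection. The two hidden effects multiply to give $m/n$.

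Rejected records depend on $u$ at first order. A small number of them gives a weak estimate of $u$, which exposes low-degree dependence of the loss on $u^\top X$ but leaves high-degree dependence hidden. Each step of the staircase corresponds to one degree. The proof is in Appendix A.2.

### 3.2 A Rate-Optimal Estimator of Target Risk

We keep the DML formula and change how its nuisance functions are fitted. Fix an order $J\ge2$, and split the data into $J+3$ folds of size $n'=\lfloor n/(J+3)\rfloor$. With $\mathbb P$ denoting the average over the last fold and $\hat\rho=\mathbb PT$, set
$$\hat\psi=\hat\rho^{-1}\,\mathbb P\big[A\,\hat r(X)\{L-\hat\mu(X)\}+T\hat\mu(X)\big].\tag{4}$$

Put $\kappa=(1+2B)^4$. Let $\mathcal F$ be the class of test functions $x\mapsto\phi(U^\top x)$ in which $U$ has six real columns of norm at most one, and $\phi$ is entire on $\mathbb C^6$, real on $\mathbb R^6$, and satisfies $|\phi(y)|\le e^{\kappa\|y\|_1}$.

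**Step 1: Fit without rejected records.** From the first fold, Lemma 3 constructs a law $\tilde P\in\mathcal P$, with expectation $\tilde E$, and a function $\hat\mu$ with values in $[0,1]$, such that
$$\sup_{h\in\mathcal F}\Big\{|(\tilde E-E)[Ah]|+|(\tilde E-E)[Th]|+|\lambda(h)|\Big\}=O_p(\delta).\tag{5}$$
Here $\lambda(h)=E[A\,h(X)\{L-\hat\mu(X)\}]$, with $\hat\mu$ held fixed. The function $\hat\mu$ need not be consistent for $\mu$. Let $\tilde\theta=(\tilde\alpha,\tilde\gamma)$ be the parameter of $\tilde P$.

**Step 2: Separate the two mechanisms.** The estimating function
$$S(Z,\theta)=\Big(V\{NK/q-Ae^{-\alpha^\top V}\},\ V\{Ar_\theta(X)-T\}\Big)$$
has mean $\bar S(\theta)$, and $\bar S(\theta^*)=0$. Let $\hat\eta$ be the second-fold average of $VNK/q$, and put
$$\tilde S(\theta)=(\tilde S^{\alpha}(\alpha),\tilde S^{\gamma}(\alpha,\gamma))=\big(\hat\eta-\tilde E[VAe^{-\alpha^\top V}],\ \tilde E[V(Ar_\theta-T)]\big).$$
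Let $\Pi$ project onto the span of $\tilde\alpha$, $\tilde\gamma$ and the intercept direction. Define $\theta^\circ=(\alpha^\circ,\gamma^\circ)$ by
$$\alpha^\circ\in\operatorname*{argmin}_{\alpha=\Pi\alpha,\ \|\alpha\|\le B}\|\Pi\tilde S^\alpha(\alpha)\|,\qquad\gamma^\circ\in\operatorname*{argmin}_{\|\gamma\|\le B}\|\tilde S^\gamma(\alpha^\circ,\gamma)\|.$$
This step estimates at most three numbers from the rejected records.

**Step 3: Correct to order $J$.** Put $S_0=\tilde S-\tilde S(\theta^\circ)$. For a small perturbation $G$ of this map, let $\vartheta(G)$ be the zero of $S_0+G$ near $\theta^\circ$. Define
$$\Phi_k(G_1,\dots,G_k)=\frac1{k!}\,\frac{\partial^k}{\partial t_1\cdots\partial t_k}\,r_{\vartheta(t_1G_1+\dots+t_kG_k)}\Big|_{t=0}.$$
Let $S_1,\dots,S_J$ be the averages of $S(Z,\cdot)$ over the next $J$ folds, and set
$$\hat r_J=r_{\theta^\circ}+\sum_{k=1}^J\Phi_k(S_1-S_0,\dots,S_k-S_0).$$

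**Theorem 2 (Properties of the estimator).** *Under Assumptions 1–3,*
$$\hat\rho\,(\hat\psi-\psi)=\mathbb P\varphi_{\hat\mu}+O_p(e_n),\qquad\mathbb P\varphi_{\hat\mu}=O_p(n^{-1/2}),$$
*in each of the following cases.*

*(a) $\hat r=r_{\tilde\theta}$, $q\in[0,1]$, and $e_n=m/n$.*

*(b) $\hat r=\hat r_J$, $n_0\ge\sqrt n$, and*
$$e_n=(m/n)^{(J+3)/4}+n^{-1/2}\max\{(m/n_0)^{1/2},(m/n_0)^{J/2}\}.$$

The proof is in Appendix A.4. When $n_0<m$, each extra order multiplies the bias bound by $(m/n)^{1/4}$ and the noise bound by $(m/n_0)^{1/2}$. Proposition 1 shows that no estimator has a better trade-off.

**Corollary 1 (Wald intervals).** *Suppose that $m=o(\max\{\sqrt n,n_0\})$ and that $E[Ar^2(L-\mu)^2]$ stays bounded away from zero. Take $J=\lceil2/\epsilon\rceil$, and use case (a) if $n_0\le\sqrt n$ and case (b) otherwise. Let*
$$\hat\varsigma^2=\hat\rho^{-2}\,\mathbb P\{A\hat r(L-\hat\mu)+T(\hat\mu-\hat\psi)\}^2.$$
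*Then $\sqrt{n'}(\hat\psi-\psi)/\hat\varsigma\to\mathcal N(0,1)$ in distribution, along every such sequence of laws in $\mathcal P$.*

## 4 Robustness of the Lower Bound

**Strict overlap:** The laws used to prove Theorem 1(2) have labeling probability at least $1/7$ and a target-to-source density ratio of at most $4$. The theorem therefore remains true when positivity and a bounded likelihood ratio are imposed, as in Ulichney and Coston.

**Simple outcome models:** In those laws, $\mu$ is a known smooth function of one unknown linear index. The rate is the same in any submodel that contains them. It is not caused by rough conditional losses.

**Selection of constant strength:** Within $\mathcal P$, our hard instances have selection slopes of order $(m/n)^{1/4}$. A slope of constant size can also be hidden when labeling is rare. Take $a=a_j$ and $p=\delta/4$ in Proposition 1, so that the labeling rate is of order $\delta$. With $n$ labeled and $n$ target units, the lower bound is then of order $m/n$ whenever $n_0\le m^{1-1/j}$. These laws have growing intercepts, so they lie outside $\mathcal P$.

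## 5 Conclusion

Covariate shift with selective labels reduces to a single covariate shift only to first order. With more than $\sqrt n$ covariates, that reduction can cost a power of $n$ in accuracy. Keeping one rejected record per covariate, up to a constant, is necessary and sufficient to avoid the cost.

The result has limits. It is a worst-case statement, and it assumes correctly specified logistic mechanisms and continuous covariates. Step 1 uses nets of size exponential in $m$, so we do not claim an efficient algorithm. Whether the intermediate rates are attainable in polynomial time remains open, as do the rates for several successive stages of selection.

## Appendix A: Proofs

### A.1 Preliminary Bounds

By Assumption 3 and Hölder's inequality, any product of a bounded number of factors $|v^\top V|$ and $e^{|v^\top V|}$, with complex vectors $v$ of bounded norm, has bounded moments of each fixed order. We use this without comment. In particular,
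$$1/P(A=1\mid X)=(1+e^{\gamma^{*\top}V})(1+e^{-\alpha^{*\top}V})$$
has bounded moments, and $\rho\ge c$.

**Lemma 1 (Exponential sums).** *Let $h(x)=\sum_{i=1}^4c_ie^{a_i^\top x}$, with arbitrary real $c_i$ and real $a_i$ of norm at most $2B$. Then $h(x)=\phi(U^\top x)$, where $U$ has four orthonormal columns and*
$$|\phi(y)|\le C\|h\|e^{\kappa\|y\|}\qquad(y\in\mathbb C^4).$$
*Also $|h(0)|+\|\nabla h(0)\|+\|\nabla^2h(0)\|\le C\|h\|$.*

*Proof.* Choose $U$ whose range contains the $a_i$, and put $\phi(y)=\sum_ic_ie^{a_i^\top Uy}$. For a unit vector $w\in\mathbb C^4$, let $d_k(w)$ be the $k$th derivative of $t\mapsto\phi(tw)$ at zero. Put $[\phi]=\max_{k\le3}\sup_w|d_k(w)|$.

The sequence $d_k(w)=\sum_ic_i(a_i^\top Uw)^k$ obeys the linear recurrence with characteristic polynomial $\prod_i(t-a_i^\top Uw)$. The coefficients of this polynomial have absolute sum at most $\kappa$. Hence $|d_k(w)|\le[\phi]\kappa^k$, and $|\phi(y)|\le[\phi]e^{\kappa\|y\|}$. Both claims now follow once we show $[\phi]\le C\|h\|$.

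Normalize $[\phi]=1$. The entire functions with $[\phi]=1$ and $|\phi(y)|\le e^{\kappa\|y\|}$ form a compact set under locally uniform convergence, and this set excludes zero. Choose $t_0=t_0(B)$ with $P(\|U^\top X\|>t_0)\le1/4$. There is $c_0=c_0(B)>0$ such that, for every function in the compact set,
$$\mathrm{Leb}\{y\in\mathbb R^4:\|y\|\le t_0,\ |\phi(y)|\le c_0\}\le1/(4B).$$
Otherwise a limit point would vanish on a subset of $\mathbb R^4$ of positive measure, and hence everywhere. The density bound gives $P(|h(X)|>c_0)\ge1/2$, so $\|h\|\ge c_0/2$. ∎

**Consequences.** Let $h$ be a nonzero difference of two functions $r_\theta$ with real parameters $\|\alpha\|,\|\gamma\|\le B$. Then $h/\|h\|$ and $r_\theta h/\|h\|$ belong to $C\mathcal F$ for any such $\theta$. So do the real and imaginary parts of $(v^\top V)e^{a^\top V}$, for complex $\|v\|\le1$ and $\|a\|\le2B+2$.

Applying Lemma 1 to $v_1+(e^{tv_2^\top x}-1)/t$ and letting $t\to0$ gives $\|v^\top V\|\ge c\|v\|$ for real $v=(v_1,v_2)$. Thus $Eh^4\le C\|h\|^4$ both for linear functions $h=v^\top V$ and for the sums in Lemma 1. For either kind of $h$, and real $\|a\|\le2B$, put $w=P(A=1\mid X)e^{a^\top V}$. Cauchy–Schwarz gives
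$$E[Ae^{a^\top V}h^2]=E[wh^2]\ge\frac{\|h\|^4}{E[h^2/w]}\ge c\|h\|^2.\tag{6}$$
All these bounds hold under every law in $\mathcal P$, including $\tilde P$.

### A.2 Proof of Proposition 1

**The gap between the risks:** Let $\beta\ge0$ be a nonzero smooth function supported in $[-1,1]$. Set $\phi_j(s)=c(-1)^je^{s^2/2}\beta^{(j)}(s)$, with $c>0$ chosen so that $|\phi_j|\le1$. Let $\mathrm{He}_k$ be the monic Hermite polynomials, and put $h_k=E[\phi_j(\zeta)\mathrm{He}_k(\zeta)]$ for a standard normal $\zeta$. Integration by parts gives $h_k=0$ for $k<j$ and $h_j>0$. Also $\sum_kh_k^2/k!\le1$.

The target law of $u^\top X$ is a standard normal plus an independent shift whose $k$th moment is $a^k\nu_k$, where
$$\nu_k=p(1-p)^k+(1-p)(-p)^k.$$
Here $\nu_1=0$, $|\nu_k|\le p$ for $k\ge2$, and $\nu_j\ge3^{-j}p$. For $a\le a_j$ sufficiently small, the risks differ by
$$\frac b2\sum_{k\ge j}\frac{a^k\nu_kh_k}{k!}\ge c\,b\,p\,a^j.$$
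Choose
$$t=\frac{16n_0a^2}m+\frac8{\sqrt m},\qquad nb^2=\frac1{16}\min\{m,t^{-j}\}.$$
Since $m^{j/2}\ge m$, we have $b\ge c\min\{\delta,\ n^{-1/2}(m/(n_0a^2))^{j/2}\}$. This gives the stated gap.

**The unlabeled data:** Let $\mathcal Z$ consist of the target and rejected covariates. Its law is the same under both hypotheses. Let $\mathcal L_u$ be its likelihood ratio, given $u$, against the law $Q$ of independent standard normal vectors. Put $\bar{\mathcal L}=E_u\mathcal L_u$.

Write $z=u^\top u'$. The likelihood ratios of $\mathcal N(v,I)$ and $\mathcal N(v',I)$ have inner product $e^{v^\top v'}$. Each rejected unit therefore contributes a factor $e^{a^2z}$ to $E_Q[\mathcal L_u\mathcal L_{u'}]$. Each target unit contributes
$$1+\sum_{k\ge2}a^{2k}\nu_k^2z^k/k!\le1+p^2a^4z^2.$$
Hence
$$E_Q[\mathcal L_u\mathcal L_{u'}]\le\exp(n_0a^2|z|+mz^2/16).\tag{7}$$

**The labeled data:** Under $H_0$ the labeled sample is independent of $(u,\mathcal Z)$. Given $u$, one labeled observation has likelihood ratio $1+b(2L-1)\phi_j(u^\top X)$. By Mehler's formula, two such ratios have inner product
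$$1+b^2\sum_{k\ge j}h_k^2z^k/k!\le1+b^2|z|^j.$$
The chi-square divergence between the hypotheses, conditional on $\mathcal Z$, therefore satisfies
$$\chi^2(\mathcal Z)\le E_{u,u'}\Big[\frac{\mathcal L_u\mathcal L_{u'}}{\bar{\mathcal L}^2}\big(e^{nb^2|z|^j}-1\big)\Big],$$
where $u,u'$ are independent draws from the prior.

Let $\mathcal G=\{\bar{\mathcal L}\ge1/10\}$. Since $\mathcal Z$ has density $\bar{\mathcal L}$ with respect to $Q$, we have $P(\mathcal G^c)\le1/10$. We bound $E[\chi^2(\mathcal Z)1_{\mathcal G}]$ in two parts.

Pairs with $|z|\le t$ contribute at most $e^{1/16}-1$, because the weights $\mathcal L_u\mathcal L_{u'}/\bar{\mathcal L}^2$ average to one.

When $|z|>t$, both $n_0a^2|z|$ and $nb^2|z|^j$ are at most $mz^2/16$. By (7), these pairs contribute at most
$$10\,E_{u,u'}\big[e^{mz^2/4}1\{|z|>t\}\big]\le10\,e^{-mt^2/8}E_{u,u'}e^{3mz^2/8}\le20e^{-8}.$$
The last step uses $Ee^{xmz^2}\le(1-2x)^{-1/2}$, valid for an average $z$ of $m$ independent signs and $0\le x<1/2$.

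The two parts sum to less than $0.09$. The total variation distance is therefore at most $1/10+\frac12\sqrt{0.09}=1/4$. ∎

### A.3 Construction of the First-Stage Fits

**Lemma 2 (Nets).** *For each $l\ge0$ there is a map $h\mapsto h_l$ from $\mathcal F$ to a subset of size at most $\exp\{Cm(l+1)^8\}$ such that $\|h-h_l\|\le C2^{-l}$ under every $P\in\mathcal P$.*

*Proof.* Cauchy's estimates give $\|\nabla\phi(y)\|\le Ce^{\kappa\|y\|_1}$. Moving each column of $U$ by $2^{-l}$ thus changes $h$ by at most $C2^{-l}$ in norm. Specifying the columns to this accuracy takes $\exp\{Cm(l+1)\}$ choices.

On the polydisc of radius $k$, Cauchy's estimates bound each Taylor coefficient of total degree $k\ge1$ by $(C/k)^k$. A monomial of degree $k$ in $U^\top X$ has norm at most $(C\sqrt k)^k$, and there are at most $(k+1)^5$ of them. Terms of degree above $l$ therefore contribute at most $C2^{-l}$.

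It suffices to specify the remaining coefficients, at most $(l+1)^6$ bounded numbers, to accuracy $e^{-C(l+1)^2}$. Partition $\mathcal F$ accordingly and pick one member of each cell. ∎

**Lemma 3.** *There are estimators $\tilde P\in\mathcal P$ and $\hat\mu:\mathbb R^m\to[0,1]$ that satisfy (5) and use no covariates of rejected units.*

*Proof.* Put $h_{-1}=0$ and $g_l=\delta2^l(h_l-h_{l-1})$. Then $\|g_l\|\le C\delta$, and in $L_2$,
$$h=\sum_{l\ge0}(\delta2^l)^{-1}g_l.\tag{8}$$
Consider the countable family of all functions $g=\pm g_l$, indexed with their levels. Give them weights $w_g$ with sum at most one and $\log(1/w_g)\le Cm(l+1)^8$. Let $\bar g$ be $g$ clipped to $[-1/2,1/2]$, so that $|g-\bar g|\le g^2$.

*The law $\tilde P$.* Let $\mathbb P_1$ be the first-fold average. We have $Ee^{A\bar g}\le\exp(E[A\bar g]+\|g\|^2)$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$, every $g$ satisfies
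$$\mathbb P_1[A\bar g]-E[A\bar g]\le\|g\|^2+\{\log(1/w_g)+x\}/n'.$$
Since both signs are included,
$$|\mathbb P_1[A\bar g]-E[Ag]|\le C(1+x)\delta^2(l+1)^8.$$
By (8), $\sum_l(\delta2^l)^{-1}\mathbb P_1[A\bar g_l]$ estimates $E[Ah]$ with error $O_p(\delta)$, uniformly in $h$. The same construction estimates $E[Th]$.

Let $\tilde P$ minimize over $\mathcal P$, to within $\delta$, the largest discrepancy from these estimates. By Lemma 2 the minimization can be restricted to a fixed finite set of laws. Comparison with the true law gives the first two bounds in (5).

*The function $\hat\mu$.* Process the first fold in order, starting from $W_{0,g}=w_g$. Define
$$p_i(x)=1\Big\{\sum_gW_{i-1,g}\,\bar g(x)>0\Big\},\qquad y_{i,g}=A_i\bar g(X_i)\{L_i-p_i(X_i)\},$$
and $W_{i,g}=W_{i-1,g}(1+y_{i,g})$. Put $\hat\mu=\frac1{n'}\sum_ip_i$.

Since $L_i\in[0,1]$, the choice of $p_i$ makes $\sum_gW_{i,g}$ nonincreasing. Hence $\prod_i(1+y_{i,g})\le1/w_g$.

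Let $\bar y_{i,g}$ be the mean of $y_{i,g}$ given the past, so that $\sum_i\bar y_{i,g}=n'\lambda(\bar g)$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. It follows that
$$\exp\{n'\lambda(\bar g)-2n'\|g\|^2\}\prod_i(1+y_{i,g})^{-1}$$
has expectation at most one. With probability at least $1-e^{-x}$ it is at most $e^x/w_g$ for every $g$, and then
$$\lambda(\bar g)\le2\|g\|^2+\{2\log(1/w_g)+x\}/n'.$$
Thus $|\lambda(g)|\le C(1+x)\delta^2(l+1)^8$. Summing in (8) completes the proof. ∎

### A.4 Proof of Theorem 2

From (4),
$$\hat\rho(\hat\psi-\psi)=\mathbb P\varphi_{\hat\mu}+(\mathbb P-E)[A(\hat r-r)(L-\hat\mu)]+\lambda(\hat r-r).\tag{9}$$
Given the other folds, $\varphi_{\hat\mu}$ has mean zero by (1) and Assumption 1, and it has bounded moments. The first term is therefore $O_p(n^{-1/2})$. The second is $O_p(n^{-1/2}\|\hat r-r\|)$. It remains to bound $\|\hat r-r\|$ and $\lambda(\hat r-r)$.

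**Part (a):** Assume $r_{\tilde\theta}\ne r$, and put $h=(r_{\tilde\theta}-r)/\|r_{\tilde\theta}-r\|$. Apply (1) under both $P$ and $\tilde P$, and use (5) and (6):
$$c\|r_{\tilde\theta}-r\|\le E[A(r_{\tilde\theta}-r)h]=(E-\tilde E)[Ar_{\tilde\theta}h-Th]=O_p(\delta).\tag{10}$$
Since $h\in C\mathcal F$, (5) gives $\lambda(r_{\tilde\theta}-r)=O_p(\delta^2)$. As $n^{-1/2}\le\delta$, this proves (a).

**The pilot in part (b):** Let $w$ be a unit vector with $\Pi w=0$. Its intercept coordinate is zero, so it defines a direction in $x$, and $r_{\tilde\theta}$ is constant in that direction. The second derivative of $r-r_{\tilde\theta}$ at $x=0$ in that direction is at least
$$c\big\{(\gamma^{*\top}w)^2+((\gamma^*-\alpha^*)^\top w)^2\big\}.$$
Lemma 1 and (10) therefore give
$$\|\alpha^*-\Pi\alpha^*\|=O_p(\delta^{1/2}).\tag{11}$$

Let $\eta=E[VN]$. By (5), uniformly over complex $\|\alpha\|,\|\gamma\|\le B+1$,
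$$\tilde S(\theta)-\bar S(\theta)=(\hat\eta-\eta,0)+O_p(\delta).\tag{12}$$
On this region the first two derivatives of $\bar S$ and $\tilde S$ have norm at most $C$. For real $\|\alpha\|,\|\gamma\|\le B$, the Jacobian of $\tilde S$ is block triangular, with diagonal blocks
$$\tilde E[Ae^{-\alpha^\top V}VV^\top]\succeq cI,\qquad\tilde E[Ar_\theta VV^\top]\succeq cI,\tag{13}$$
by (6). In particular its inverse has norm at most $C$.

The projection $\Pi$ has rank at most three and is independent of $\hat\eta$. Since $n_0\ge\sqrt n$,
$$E\|\Pi(\hat\eta-\eta)\|^2\le C/n_0\le C\delta.$$
By (11), (12) and $\bar S(\theta^*)=0$, the objective defining $\alpha^\circ$ is $O_p(\delta^{1/2})$ at the feasible point $\Pi\alpha^*$, and hence also at $\alpha^\circ$. Both points lie in the range of $\Pi$, so (13) gives
$$c\|\alpha^\circ-\Pi\alpha^*\|\le\|\Pi\{\tilde S^\alpha(\alpha^\circ)-\tilde S^\alpha(\Pi\alpha^*)\}\|=O_p(\delta^{1/2}).$$
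The objective defining $\gamma^\circ$ is then $O_p(\delta^{1/2})$ at $\gamma^*$. The same argument with the second block yields
$$\|\theta^\circ-\theta^*\|=O_p(\delta^{1/2}).\tag{14}$$

**The expansion:** Condition on the first two folds, and write $E'$ for expectation over the next $J$. Let $\mathbb B$ be the open complex unit ball centered at $\theta^\circ$. For a holomorphic map $G$, put $\|G\|_\infty=\sup_{\mathbb B}\|G\|$. Let $H$ be the Jacobian of $S_0$ at $\theta^\circ$.

There are constants $\tau,\tau'>0$ such that, whenever $\|G\|_\infty<\tau$, the map
$$\theta\mapsto\theta-H^{-1}(S_0+G)(\theta)$$
is a $\frac12$-contraction of the closed ball of radius $\tau'$ about $\theta^\circ$. Indeed, for $\tau'\le1/2$ its derivative there has norm at most $C(\tau'+\tau)$, and it moves the center by at most $C\tau$.

Its unique fixed point is $\vartheta(G)$, and $\vartheta(0)=\theta^\circ$. As a uniform limit of iterates, $\vartheta(\sum_it_iG_i)$ is holomorphic in $t$. Implicit differentiation shows that $\Phi_k$ is multilinear and depends only on the derivatives of its arguments at $\theta^\circ$ of order below $k$.

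We have $\sup_{\mathbb B}\|r_\theta\|\le C$, and (5) gives
$$M:=\sup_{\theta\in\mathbb B}|\lambda(r_\theta)|=O_p(\delta).$$
Cauchy's formula on the circles $|t_i|=\tau/(2k\|G_i\|_\infty)$ writes $\Phi_k$ as an integral of functions $r_\theta$, $\theta\in\mathbb B$, against a measure of total variation at most $C\prod_i\|G_i\|_\infty$. Hence
$$\|\Phi_k(G_1,\dots,G_k)\|\le C\prod_i\|G_i\|_\infty,\qquad|\lambda(\Phi_k(G_1,\dots,G_k))|\le CM\prod_i\|G_i\|_\infty.\tag{15}$$

**Bias:** Put $G^*=\bar S-S_0$. The error $\hat\eta-\eta$ cancels in $S_0$, so (12) and (14) give $\|G^*\|_\infty=O_p(\delta^{1/2})$. Since $\delta\to0$, with probability tending to one we have $\|G^*\|_\infty\le\tau/4$ and $\|\theta^*-\theta^\circ\|\le\tau'$. We work on this event, on which $\vartheta(G^*)=\theta^*$.

By independence and multilinearity, $E'\hat r_J$ is the degree-$J$ Taylor polynomial of $t\mapsto r_{\vartheta(tG^*)}$, evaluated at $t=1$. If $G^*=0$ this equals $r$. Otherwise, integrating over $|t|=\tau/(2\|G^*\|_\infty)\ge2$,
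$$r-E'\hat r_J=\frac1{2\pi i}\oint\frac{r_{\vartheta(tG^*)}}{t^{J+1}(t-1)}\,dt.$$
Therefore
$$\|E'\hat r_J-r\|=O_p(\delta^{(J+1)/2}),\qquad\lambda(E'\hat r_J-r)=O_p(\delta^{(J+3)/2}).\tag{16}$$

**Variance:** Let $\xi_i$ be the degree-$J$ Taylor polynomial of $S_i-\bar S$ at $\theta^\circ$. These are independent, centered elements of a finite-dimensional space, with real coefficients. The difference $\hat r_J-E'\hat r_J$ is a sum of boundedly many terms $\Psi=\Phi_k(\cdots)$. In each term, $l\ge1$ arguments are distinct $\xi_i$ and the rest equal $G^*$.

The second moments of $\Psi$ and $\lambda(\Psi)$ depend only on the covariances of the $\xi_i$. We may therefore replace the $\xi_i$ by independent Gaussian elements $\zeta_i$ with the same covariances.

The moment bounds of A.1 and $E(K/q)^2=1/q$ give, for complex $\|v\|,\|v'\|\le1$ and $\theta,\theta'\in\mathbb B$,
$$E'|v^\top\zeta_i(\theta)-v'^\top\zeta_i(\theta')|^2\le\frac C{n_0}\big(\|v-v'\|^2+\|\theta-\theta'\|^2\big).\tag{17}$$
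The index set is bounded and has real dimension $O(m)$. The Sudakov–Fernique inequality and Gaussian concentration yield
$$E'\|\zeta_i\|_\infty^2\le Cm/n_0.$$

Every linear functional $F$ of norm at most one on this polynomial space lies in the closed convex hull of the evaluations $G\mapsto v^\top G(\theta)$. Taking $v'=0$ and $\theta'=\theta$ in (17) thus also gives
$$E'|F(\zeta_i)|^2\le C/n_0.$$

For $\Psi$, use (15) and the first of these bounds in every random argument. For $\lambda(\Psi)$, use the second bound in one argument, conditionally on the others, and the first bound in the rest. This gives
$$E'\|\Psi\|^2\le C(m/n_0)^l,\qquad E'|\lambda(\Psi)|^2\le C\frac{M^2}m(m/n_0)^l.\tag{18}$$

**Collecting bounds:** Put $\Lambda=\max\{(m/n_0)^{1/2},(m/n_0)^{J/2}\}$. Since $M^2/m=O_p(1/n)$, (16) and (18) give
$$\|\hat r_J-r\|=O_p(\delta^{(J+1)/2}+\Lambda),\qquad\lambda(\hat r_J-r)=O_p(\delta^{(J+3)/2}+n^{-1/2}\Lambda).\tag{19}$$
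Substitute into (9) and use $n^{-1/2}\le\delta$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Put
$$x_j=\delta^{(j+2)/2},\qquad y_j=n^{-1/2}(m/n_0)^{j/2},\qquad\bar J=\lceil2/\epsilon\rceil.$$
For $j\ge\bar J$ we have $x_j=o(n^{-1/2})$. Only the orders $2\le j\le\bar J$ therefore matter in $\Delta$. Also, $x_2\le y_2$ exactly when $n_0\le\sqrt n$.

**Upper bound:** We have $\hat\rho\ge c$ with probability tending to one, so it suffices to arrange $e_n=O(\Delta)$ in Theorem 2.

- If $n_0\le\sqrt n$, use (a). Then $e_n=x_2\le\Delta$.
- If $n_0>\sqrt n$ and $n_0\ge m$, use (b) with $J=\bar J$. Then $e_n=O(n^{-1/2})$.
- If $\sqrt n<n_0<m$, use (b) with the largest $J\in\{2,\dots,\bar J\}$ for which $y_J\le x_J$. Then $e_n=x_{J+1}+y_J$ and $y_J\le\Delta$. Either $J=\bar J$ or $x_{J+1}<y_{J+1}$, and in both cases $x_{J+1}\le\Delta$.

**Lower bound:** For a fixed binary classifier, $(X,Y)$ and $(X,L)$ determine each other, and every conditional law of $L$ can be realized. We may thus specify $L$ directly, with the same conditional law for all three types.

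Fix $2\le j\le\bar J$, and use (2) with $p=1/3$ and $a^2=\delta/2$. For large $n$ we have $a\le a_j$. The types and retention coins have the same law for all $u$ and both hypotheses. By Markov's inequality, at most $20n_0$ rejected records are kept, with probability at least $19/20$.

Condition on the types and coins, and apply Proposition 1 with $20n_0$ in place of $n_0$. The two mixtures are within $3/10$ in total variation, and their risks differ by at least $c\min\{x_j,y_j\}$.

To enforce strict overlap, condition the law of each unit on $|u^\top X|\le1/a$. This preserves all conditional laws given $X$. It does not reduce the gap, since $\phi_j$ is supported in $[-1,1]$. It changes each sample law by at most
$$2ne^{-(1/a-a)^2/2}=o(1)$$
in total variation, because $a\le n^{-\epsilon/4}$.

By (3), for large $n$ the resulting laws satisfy Assumption 2 and the overlap bounds stated in Section 4. They satisfy Assumption 3 because each is a mixture of identity-covariance Gaussians with means of norm at most $a$, conditioned on an event of probability tending to one.

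The total variation distance remains below $1/2$. Every estimator therefore errs by at least half the gap with probability greater than $1/4$ under some law in $\mathcal P$. This gives $\mathfrak R\ge c\min\{x_j,y_j\}$.

Finally, take $X\sim\mathcal N(0,I)$ and $\theta^*=0$, and compare $\mu=1/2$ with $\mu=1/2+1/(4\sqrt n)$. The sample laws are within $\frac12(e^{1/4}-1)^{1/2}<1/2$ in total variation, so $\mathfrak R\ge cn^{-1/2}$. Together these bounds give $\mathfrak R\ge c\Delta$.

**The threshold:** We have $\sqrt n\min\{x_2,y_2\}=m/\max\{\sqrt n,n_0\}$, which proves necessity. If $m=O(\sqrt n)$, every $x_j$ is $O(n^{-1/2})$. If $m=O(n_0)$, every $y_j$ with $j\le\bar J$ is $O(n^{-1/2})$. This proves sufficiency. ∎

**Proof of Corollary 1.** In both cases $e_n=o(n^{-1/2})$, and $\|\hat r-r\|=o_p(1)$ by (10) or (19). Given the training folds, $\varphi_{\hat\mu}$ has mean zero, a bounded fourth moment, and variance at least $E[Ar^2(L-\mu)^2]$. Lyapunov's central limit theorem therefore applies to $\mathbb P\varphi_{\hat\mu}$.

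The fitted scores differ from $\varphi_{\hat\mu}$ by $o_p(1)$ in empirical $L_2$ norm. Hence $\hat\rho^2\hat\varsigma^2/E\varphi_{\hat\mu}^2\to1$ in probability, and Slutsky's theorem gives the claim. ∎
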